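# Limits of Imputation for Selectively Sampled Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who observe only the links of sampled individuals often impute the remaining links before estimating a model. We determine how small the resulting bias can be made when the sampling probabilities are bounded away from zero but are unknown and depend on unobserved characteristics. The setting follows Sun and Zhang (2026): $M$ independent, heterogeneous, undirected networks of size $N$, with twice differentiable informative graphons and $d\ge2$ characteristics. If $M$ is at most polynomial in $N$, the minimax error for the mean link density is of order
$$M^{-1/2}+N^{-\max\{1/2,\,2/d\}+o(1)}.$$
Thus no bias correction can remove the second term, but the curse of dimensionality stops at $d=4$. The lower bound holds even if the latent characteristics are revealed. We also give a convex program that completes any undirected network with operator-norm error $O(\sqrt{N\log N})$, without a formation model. With bounded variables and standard non-degeneracy conditions for dense networks, centrality regressions and peer-effects estimators computed from this completion are within $O_P(\sqrt{\log N/N})$ of their complete-data values.

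## 1 Introduction

Network surveys rarely reach everyone. An egocentric sample records a link when at least one of its endpoints is interviewed, and treating such a sample as complete generally biases the estimates (Chandrasekhar and Lewis, 2011). Sun and Zhang (2026), henceforth SZ, impute the missing links by a local two-way fixed-effects regression and plug the result into GMM. Their procedure never uses the sampling probabilities. They prove their results for random sampling and note an extension to probabilities that depend on unobserved characteristics and are bounded away from zero. This is where imputation matters most, because with known probabilities many network statistics can be estimated without bias by weighting.

Imputation leaves a bias that does not shrink with the number of networks $M$. For the linear-in-means model, Theorem 4 of SZ bounds it by about $N^{-2/(d+1)}$ at a constant sampling rate and the best bandwidth. Here $N$ is the network size and $d$ counts the observed and latent characteristics. SZ recommend undersmoothing and mention bias correction as a possible further step. We ask how far any such improvement can go when the sampling probabilities are unknown.

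First, we prove a lower bound for all estimators. Suppose that $d\ge2$ and that $M$ is at most polynomial in $N$. We construct two populations of smooth, informative networks whose data are asymptotically indistinguishable. Their mean link densities differ by order $1/(\sqrt N\log N)$ when $d\ge5$, and by $N^{-2/d-\epsilon}$ when $d\le4$. For $d\ge3$, the same bound holds for the population slope in a regression on degree centrality.

Second, the exponent for the density is sharp. For $d\le4$ it is attained by a nearest-neighbor version of the SZ estimator, so bias correction cannot improve on the exponent given by undersmoothing. For $d\ge4$ it is attained by an estimator that uses neither smoothness nor informativeness. Root-$M$ inference on the density is therefore possible up to about $N^{\max\{1,4/d\}}$ networks, and not beyond.

Third, the dimension-free rate extends to the downstream estimators studied by SZ, for bounded outcomes and non-degenerate dense networks. One imputed matrix serves for degree centrality, eigenvector centrality and peer effects. Its error bound, $\sqrt{\log N/N}$, improves on $N^{-2/(d+1)}$ for every $d\ge4$.

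The main technical difficulty is in the lower bound. Our two populations contain a hidden signal that is easy to detect, so they cannot be compared through a common null model. We instead connect them by a path and integrate the score by parts $O(\log N)$ times. This exposes a geometrically small factor.

**Related literature.** Chandrasekhar and Lewis (2011) correct for sampling with a known design or a parametric formation model. Hsieh et al. (2024) reweight by observed types, and Li et al. (2023) impute egocentric samples under a low-rank model. Feng (2023), Deaner, Hsiang and Zeleneev (2025) and SZ match on the pseudo-distance of Zhang, Levina and Zhu (2017), and their rates deteriorate with the latent dimension. The three-term matching formula used below also appears in Lee et al. (2016) and Dwivedi et al. (2022). We know of no earlier lower bound on the downstream bias in the SZ setting.

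For the mean of an individual outcome that is missing at random with unknown probabilities, the curse of dimensionality does not stop (Robins and Ritov, 1997; Robins et al., 2009). Links behave differently because either endpoint can report them. Our density estimator is a balancing estimator in the spirit of Kallus (2020) and Hirshberg and Wager (2021), with the adjacency matrix supplying the functions to be balanced. The sampling inequality behind our matrix completion is familiar from Nyström approximation (Alaoui and Mahoney, 2015).

The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999). Hiding information in sparsely occupied cells follows Wu and Yang (2019) and Zeng et al. (2024). Kong and Valiant (2018) study a regression problem with a similar structure, in which $v'\Lambda^kv$ is estimable for $k\ge2$ and the target is $k=1$.

Section 2 describes the model and the estimators. Section 3 analyzes the imputation. Section 4 gives the downstream upper and lower bounds, and Section 5 concludes. Proofs are in the appendices.

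## 2 Method

### 2.1 Network Formation Model

Let $A\in\{0,1\}^{N\times N}$ be symmetric with zero diagonal. Individual $i$ has characteristics $\zeta_i\in[0,1]^d$, some or all of which are unobserved. A *design* is a triple $(p,f,\varphi)$. The $\zeta_i$ are i.i.d. with density $p$. Given the characteristics, the links $A_{ij}$, $i<j$, and the sampling indicators $D_i$ are mutually independent, with
$$\mathbb P(A_{ij}=1\mid\zeta)=f(\zeta_i,\zeta_j),\qquad \mathbb P(D_i=1\mid\zeta)=\varphi(\zeta_i).$$

SZ allow the formation process to vary across i.i.d. networks. We formalize this by letting each of the $M$ networks draw its own design independently from an unknown distribution $Q$. The link density and its population mean are
$$\rho(A)=\frac{\mathbf 1'A\mathbf 1}{N(N-1)},\qquad \rho(Q)=\mathbb E_Q\,\rho(A).$$
The latter is the simplest GMM parameter, with moment function $\rho(A)-\alpha$.

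### 2.2 Data

Let $S=\{i:D_i=1\}$ and $U=S^c$. In each network we observe $S$ and the rows $A_{S\cdot}$. The block $A_{UU}$ is missing. Any covariates $W$ and outcomes $Y$ are observed for everyone. We know a lower bound $\varphi_0>0$ on the sampling probabilities, but not the probabilities themselves.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C>0$ may change from line to line and do not depend on $N$ or $M$.

### 2.3 Imputation

**Balancing.** Let $\hat w$ minimize $\|A_{S\cdot}(u-\mathbf 1)\|$ over vectors $u\in[0,1/\varphi_0]^N$ supported on $S$. The weighted sample is thus asked to reproduce each respondent's own degree. Set
$$\hat\rho^{\rm bal}=\frac{\hat w'A\mathbf 1}{N(N-1)}.$$
The vector $\hat w$ need not be close to the true inverse-probability weights $w$. However, symmetry of $A$ gives
$$\hat w'A\mathbf 1-\mathbf 1'A\mathbf 1=\hat w'A(\mathbf 1-w)+w'A(\hat w-\mathbf 1)+\mathbf 1'A(w-\mathbf 1),\tag{2.1}$$
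and every term on the right contains a balancing error.

**Completion.** The following program extends this idea to the whole missing block.

> **Algorithm 1.** Given $A_{S\cdot}$ and $\varphi_0$, return a minimizer $\hat A$ of
> $$\lambda_{\max}\Big(H^2-\frac{2}{\varphi_0}A_{S\cdot}'A_{S\cdot}\Big)$$
> over symmetric $H\in[0,1]^{N\times N}$ with zero diagonal and $H_{S\cdot}=A_{S\cdot}$.

The objective is convex in $H$, and a Schur complement turns the problem into a semidefinite program. There is no bandwidth to choose.

**Matching.** Split the indices into three fixed sets $I_1,I_2,I_3$ of nearly equal size, and put $S_k=S\cap I_k$. Compute the pseudo-distance
$$\hat\delta_{ii'}=\max_{k\ne i,i'}\Big|\frac1{|I_1|}\sum_{l\in S_1}A_{kl}(A_{il}-A_{i'l})\Big|.$$
For $i\in U$, let $i_2$ and $i_3$ be its nearest neighbors under $\hat\delta$ in $S_2$ and $S_3$. For distinct $i,j\in U$, impute
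$$\tilde A_{ij}=A_{i_2j}+A_{ij_3}-A_{i_2j_3},\tag{2.2}$$
or zero if $S_2$ or $S_3$ is empty. Keep the observed entries and set $\hat\rho^{\rm match}=\rho(\tilde A)$. This is the SZ two-way fixed-effects formula with one neighbor on each side, and with no covariate step or truncation.

## 3 Theory for Imputation

Balancing and completion require only the following condition.

**Assumption 1 (Sampling).** There is a $\sigma$-field $\mathcal H$, with $A$ measurable with respect to $\mathcal H$, given which the $D_i$ are independent and $\mathbb P(D_i=1\mid\mathcal H)\ge\varphi_0$.

Assumption 1 places no restriction on the network. The sampling probabilities may depend on characteristics, outcomes or the links themselves.

**Theorem 1 (Imputation error).** *Let $N\ge2$, and let $\bar k$ be the larger of one and the maximum degree of $A$. Under Assumption 1, with probability at least $1-N^{-2}$,*
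$$\|\hat A-A\|\le\frac{28}{\varphi_0}\sqrt{\bar k\log N}.$$

In a dense random graph, the idiosyncratic link shocks alone have operator norm of order $\sqrt N$. Up to a factor of order $\sqrt{\log N}$, Algorithm 1 therefore does as well in this norm as imputing the true link probabilities. It makes no promise about individual entries.

For matching, and for the lower bound, we use the smooth class of SZ.

**Assumption 2 (Regularity).** The dimension is $d\ge2$. For fixed constants $0<c_0\le1/(200d^2)$ and $0<\varphi_0\le1/4$:

1. **(Density)** $c_0\le p\le1/c_0$.
2. **(Smoothness)** $f$ is twice continuously differentiable, and its gradient and Hessian have norm at most $1/c_0$.
3. **(Informativeness)** For all $x,x'$,
$$\delta(x,x'):=\sup_y\Big|\int f(y,u)\{f(x,u)-f(x',u)\}p(u)\,du\Big|\ge c_0\|x-x'\|.$$
4. **(Sampling)** $\varphi\ge\varphi_0$.

Let $\mathcal F_d$ be the set of such designs. These conditions are uniform versions of Assumptions 1 and 2 of SZ, with their extension to unequal sampling probabilities. We impose smoothness jointly in both arguments, as their Taylor expansion does. The upper limits on $c_0$ and $\varphi_0$ only ensure that the class contains our examples. Assumption 2 implies Assumption 1.

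**Proposition 2 (Density of one network).**

*(i) Under Assumption 1, $\ \mathbb E|\hat\rho^{\rm bal}-\rho(A)|\le6\varphi_0^{-3/2}N^{-1/2}$.*

*(ii) Uniformly over $\mathcal F_d$, $\ \mathbb E|\hat\rho^{\rm match}-\rho(A)|\le CN^{-2/d}\log^2N$.*

## 4 Theory for Downstream Estimation

### 4.1 Convergence rate

The examples in SZ have moment functions $Z_m'(Y_m-V_m\alpha)/N$.

**Example 1 (Regression on centrality).** Here $V=Z=[\mathbf 1,\phi]$. Degree centrality is $\phi=A\mathbf 1/N$. Eigenvector centrality is a nonnegative leading eigenvector of $A$ with $\|\phi\|=\sqrt N$.

**Example 2 (Linear-in-means model).** Here $V=[\mathbf 1,GY,W,GW]$ and $Z=[\mathbf 1,W,GW,G^2W]$. The matrix $G$ is the row-normalized $A$, with zero rows left at zero.

Let $\hat\alpha^{\rm c}$ be the complete-data GMM estimator with weight matrix $\Sigma_M$. Let $\hat\alpha$ be the same estimator with each $A_m$ replaced by the output of Algorithm 1.

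**Assumption 3 (GMM).**

1. The $(A_m,W_m,Y_m)$ are i.i.d., and the entries of $W_m$ and $Y_m$ are uniformly bounded.
2. $\Sigma_M$ converges in probability to a positive definite matrix. The smallest singular value of $\mathbb E[Z_m'V_m/N]$ is bounded away from zero.
3. With probability at least $1-N^{-1/2}$, the two largest eigenvalues of $A_m$ differ by at least $cN$ (for eigenvector centrality), or all degrees are at least $cN$ (for Example 2).

**Theorem 3 (Plug-in GMM).** *In Examples 1 and 2, under Assumptions 1 and 3, as $M,N\to\infty$,*
$$\hat\alpha-\hat\alpha^{\rm c}=O_P\big(\sqrt{\log N/N}\big).$$

If $M\log N/N\to0$, then $\sqrt M(\hat\alpha-\hat\alpha^{\rm c})\to0$ in probability. The plug-in estimator then inherits the root-$M$ limit distribution of the complete-data estimator.

### 4.2 Lower bound

Let $\beta(Q)$ be the slope that solves the population moment condition of Example 1 with degree centrality.

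**Theorem 4 (Lower bound).** *Fix $d\ge2$, $\gamma>0$ and $\epsilon\in(0,1/4)$. For $\bar N\ge N$, define*
$$B(\bar N)=\min\Big\{\frac1{\sqrt N\log N},\ \bar N^{-2/d}N^{-\epsilon}\Big\}.$$
*There is $c>0$ such that the following statements hold for all large $N$ and all $M\le N^\gamma$, even if every $\zeta_{mi}$ is added to the data.*

*(i) There are distributions $Q_+$ and $Q_-$ on $\mathcal F_d$ whose data laws are within total variation distance $4/N$, while $\rho(Q_+)-\rho(Q_-)\ge cB(N)$.*

*(ii) Let $d\ge3$, and let $Y_{mi}$ be the average of the coordinates of $\zeta_{mi}$. Then the same pair satisfies $|\beta(Q_+)-\beta(Q_-)|\ge cB(N)$.*

*(iii) Suppose that all networks are known to share one design. For every estimator of the mean density, there is a design in $\mathcal F_d$ under which its error is at least $cB(NM)$ with probability at least $1/3$.*

In the construction, all sampling probabilities lie in $[1/4,3/4]$, and the graphons converge in $C^2$ to a fixed bilinear graphon. Part (iii) shows that heterogeneity across networks is not essential: with a common design, the bound is still $1/(\sqrt N\log N)$ once $d>4(1+\gamma)$.

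The idea is to perturb the link probabilities by about $z_i'\Lambda z_j$, where the $z_i$ are hidden traits and $\|\Lambda\|\lesssim N^{-1/2}$. The traits have mean zero among the sampled, and mean proportional to a vector $v$ among the unsampled. The density of the missing block then depends on $v'\Lambda v$. Observed links join two unsampled individuals only through paths of length $k\ge2$, which reveal $v'\Lambda^kv$. We change $v'\Lambda v$ while holding these quantities fixed up to $k\asymp\log N$.

Define the minimax risk $\mathcal R=\inf_{\hat\rho}\sup_Q\mathbb E_Q|\hat\rho-\rho(Q)|$, where $Q$ ranges over distributions on $\mathcal F_d$.

**Corollary 5 (Minimax rate).** *Fix $\gamma,\epsilon>0$. For large $N$ and $M\le N^\gamma$,*
$$c\Big(\frac1{\sqrt M}+\frac1{\sqrt N\log N}\Big)\le\mathcal R\le C\Big(\frac1{\sqrt M}+\frac1{\sqrt N}\Big)\qquad\text{if }d\ge5,$$
$$c\Big(\frac1{\sqrt M}+N^{-2/d-\epsilon}\Big)\le\mathcal R\le C\Big(\frac1{\sqrt M}+N^{-2/d}\log^2N\Big)\qquad\text{if }2\le d\le4.$$
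*For $M=\lfloor N^\gamma\rfloor$, confidence intervals with 95% coverage and length $O_P(M^{-1/2})$, both uniformly in $Q$, exist if $\gamma<\max\{1,4/d\}$. They do not exist if $\gamma>\max\{1,4/d\}$.*

For $d\ge5$, smoothness and informativeness are thus worth at most a factor $\log N$ compared with assuming nothing about network formation.

**Remark.** The lower bound is caused by unknown selection. With known probabilities, inverse-probability weighting estimates $\rho(Q)$ without bias. The construction also uses the fact that $p$ and $\varphi$ need not be smooth, as in SZ.

**Remark.** Part (ii) concerns a projection coefficient. We claim no lower bound for a correctly specified peer-effects model whose errors are independent of selection. In that model the structural equations of the sampled individuals are fully observed and can be used directly.

## 5 Conclusion

With unknown sampling probabilities, $d\ge2$ and polynomially many networks, the smallest attainable imputation error for the mean density in the SZ class has exponent $\max\{1/2,2/d\}$. Matching attains it in low dimensions, and the symmetry of links suffices otherwise. Our bounds leave a gap of $\log N$ for $d\ge5$ and of $N^{o(1)}$ for $d\le4$. We have not determined the rates for nonlinear statistics when $d\le3$. The constants are not optimized, and the performance of Algorithm 1 in village-sized networks remains to be studied.

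## Appendix A: Proofs for Imputation

**Proof of Theorem 1.** Condition on $\mathcal H$. Put $\kappa=2/\varphi_0$, $\tau=24\varphi_0^{-1}\bar k\log N$ and $\Omega=A^2+\tau I$. Let $A_i$ be the $i$th column of $A$.

*Step 1: The sampled rows dominate.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose expectation is at least $aI$. Then the sum is at least $aI/2$, except with probability $Ne^{-a/(8R)}$ at most.

Take $R=\bar k/\tau$. As summands use the matrices $D_i\Omega^{-1/2}A_iA_i'\Omega^{-1/2}$, together with $\varphi_0\tau\Omega^{-1}$ cut into equal pieces of norm at most $R$. The expected sum is at least $\varphi_0I$. Hence, with probability at least $1-N^{-2}$, we have $A_{S\cdot}'A_{S\cdot}+\varphi_0\tau I\succeq\varphi_0\Omega/2$. Equivalently,
$$\|Ax\|^2\le\kappa\|A_{S\cdot}x\|^2+\tau\|x\|^2\quad\text{for all }x.\tag{A.1}$$
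Since $A$ is feasible in Algorithm 1, (A.1) also holds with $\hat A$ on the left.

*Step 2: Two such completions are close.* We use the factorization argument of Douglas (1966). By (A.1), the map $(\sqrt\kappa A_{S\cdot}x,\sqrt\tau x)\mapsto A_{U\cdot}x$ is a contraction. Extend it by zero on the orthogonal complement of its domain, and do the same for $\hat A$. This gives
$$A_{U\cdot}=\Gamma A_{S\cdot}+E,\qquad \hat A_{U\cdot}=\hat\Gamma A_{S\cdot}+\hat E,$$
with $\|\Gamma\|,\|\hat\Gamma\|\le\sqrt\kappa$ and $\|E\|,\|\hat E\|\le\sqrt\tau$.

Write $E_S$ and $E_U$ for the column blocks of $E$, and likewise for $\hat E$. Since $\hat A_{US}=A_{US}$, transposing the second identity gives $A_{SU}=A_{SS}\hat\Gamma'+\hat E_S'$. Substituting into the first identity, and then exchanging the roles of the two, yields
$$A_{UU}=\Gamma A_{SS}\hat\Gamma'+\Gamma\hat E_S'+E_U,\qquad \hat A_{UU}=\hat\Gamma A_{SS}\Gamma'+\hat\Gamma E_S'+\hat E_U.$$
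The leading terms are transposes of each other, and $\hat A_{UU}$ is symmetric. Therefore
$$\|\hat A-A\|\le2(1+\sqrt\kappa)\sqrt\tau\le4\sqrt{\kappa\tau}\le28\varphi_0^{-1}\sqrt{\bar k\log N}.\qquad\blacksquare$$

**Proof of Proposition 2(i).** Let $w_i=D_i/\mathbb P(D_i=1\mid\mathcal H)$. Given $\mathcal H$, these weights are independent, with mean one and variance at most $1/\varphi_0$. So $\mathbb E\|A(w-\mathbf 1)\|^2\le N^2/\varphi_0$.

The vector $w$ is supported on $S$ and is feasible in the definition of $\hat w$. Hence
$$|w'A(\hat w-\mathbf 1)|\le\|w\|\,\|A_{S\cdot}(\hat w-\mathbf 1)\|\le\|w\|\,\|A(w-\mathbf 1)\|.$$
Each term in (2.1) is thus at most $\varphi_0^{-1}\sqrt N\|A(w-\mathbf 1)\|$ in absolute value. Take expectations and divide by $N(N-1)\ge N^2/2$. $\blacksquare$

**Proof of Proposition 2(ii).** Write $f_x=f(x,\cdot)$ and $\langle u,v\rangle=\int uv\,\varphi p$, with associated norm $\|\cdot\|_\varphi$. The statistic $\hat\delta$ estimates
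$$\delta_\varphi(x,x')=\sup_y|\langle f_y,f_x-f_{x'}\rangle|.$$

*Step 1: $\delta_\varphi(x,x')\asymp\|x-x'\|$.* The upper bound follows from smoothness. For the lower bound, let $u=(f_x-f_{x'})/\|x-x'\|$. Informativeness and the Cauchy–Schwarz inequality give $\|u\|_\varphi\ge c_1:=c_0\sqrt{\varphi_0}$. Put $c_2=c_0c_1/2$.

If $\|x-x'\|\ge c_2$, take $(y,y')=(x,x')$. Otherwise, enlarge the box with opposite corners $x,x'$ to a box of the same proportions and diameter $c_2$ inside the cube. Let $y,y'$ be its corresponding corners.

In both cases $\tilde u=(f_y-f_{y'})/\|y-y'\|$ satisfies $\|\tilde u-u\|_\infty\le c_2/c_0=c_1/2$. In the second case this holds because $u$ and $\tilde u$ average the same directional derivative over points of the box. Hence $\langle\tilde u,u\rangle\ge c_1^2/2$, and
$$2\delta_\varphi(x,x')\ge\langle f_y-f_{y'},f_x-f_{x'}\rangle\ge\tfrac12c_2c_1^2\|x-x'\|.$$

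*Step 2: The matches are close.* Partition the cube into boxes of side $h\asymp(\log N/N)^{1/d}$, with a large enough constant. Chernoff's and Hoeffding's inequalities and a union bound show that both of the following hold with probability at least $1-N^{-2}$:

- Every box contains at least three members of each of $S_2$ and $S_3$, and at most $C\log N$ individuals.
- For all distinct $i,i',k$, the average in the definition of $\hat\delta_{ii'}$ is within $C\sqrt{\log N/N}$ of $\langle f_{\zeta_k},f_{\zeta_i}-f_{\zeta_{i'}}\rangle$.

For the second statement, note that the terms $D_lA_{kl}(A_{il}-A_{i'l})$ with $l\in I_1\setminus\{i,i',k\}$ are i.i.d. given $\zeta_i,\zeta_{i'},\zeta_k$.

Since $d\ge2$, on this event $|\hat\delta_{ii'}-\delta_\varphi(\zeta_i,\zeta_{i'})|\le Ch$ for all pairs. By Step 1, both matches of each $i\in U$ lie within $Ch$ of $\zeta_i$. Each respondent is therefore used as a match at most $C\log N$ times.

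*Step 3: Bias and variance.* Condition on $\zeta$, $D$ and the links of $S_1$. These determine the matches and the event in Step 2. No link in $\tilde A_{ij}-A_{ij}$ involves $S_1$. The conditional mean of this difference is minus a mixed second difference of $f$, so it is $O(h^2)$.

The centered part of $\sum_{i\ne j}(\tilde A_{ij}-A_{ij})$ is a linear combination of at most $N^2$ independent link shocks, with coefficients $O(\log^2N)$. Its standard deviation is $O(N\log^2N)$. Outside the event of Step 2 the error is bounded. The expected error is thus at most $C(h^2+N^{-1}\log^2N)\le CN^{-2/d}\log^2N$. $\blacksquare$

## Appendix B: Proof for Plug-in Estimation

**Proof of Theorem 3.** Put $\Delta=\hat A-A$. Every column of $V,Z,\hat V,\hat Z$ has norm at most $C\sqrt N$. We claim that, on the event in Assumption 3(3), corresponding columns differ by at most $C\|\Delta\|/\sqrt N$.

For degree centrality this is immediate. For eigenvector centrality, unit leading eigenvectors with nonnegative inner product differ by at most $2^{3/2}\|\Delta\|/(\lambda_1(A)-\lambda_2(A))$ (Yu, Wang and Samworth, 2015). For Example 2, every vector $x$ satisfies
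$$(\hat Gx-Gx)_i=\frac{(\Delta x)_i-(\hat Gx)_i(\Delta\mathbf 1)_i}{(A\mathbf 1)_i}.$$
Hence $\|(\hat G-G)x\|\le C\|x\|_\infty\|\Delta\|/\sqrt N$. This covers $GY$ and $GW$. It also covers $G^2W$, because $\hat G^2-G^2=(\hat G-G)\hat G+G(\hat G-G)$ and $\|G\|\le C$.

Let $H=(MN)^{-1}\sum_mZ_m'V_m$ and $b=(MN)^{-1}\sum_mZ_m'Y_m$, with imputed versions $\hat H$ and $\hat b$. The claim and Theorem 1 give
$$\mathbb E\|\hat H-H\|+\mathbb E\|\hat b-b\|\le C\sqrt{\log N/N}.$$
Also $H-\mathbb EH=O_P(M^{-1/2})$. With probability tending to one, $H$, $\hat H$ and $\Sigma_M$ are therefore bounded and have singular values bounded away from zero. On such sets the map $(H,b)\mapsto(H'\Sigma_MH)^{-1}H'\Sigma_Mb$ is Lipschitz. $\blacksquare$

## Appendix C: Proofs for the Lower Bound

### C.1 Construction

Let $\bar N$ be the number of individuals who share a design. Thus $\bar N=N$ in parts (i) and (ii), and $\bar N=NM$ in part (iii). Set
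$$r=\Big\lceil\frac{2(\gamma+2)}{\epsilon}\Big\rceil,\quad K=\lceil(\gamma+2)\log N\rceil,\quad \mu=\frac{B(\bar N)\log N}{30r},\quad \frac1h=\big\lceil(\bar NN^{\epsilon/2})^{1/d}\big\rceil,$$
and $J=h^{-d}$. The integer $r$ is a constant, and
$$\mu\le\frac1{30r\sqrt N},\qquad \frac\mu K\asymp B(\bar N),\qquad \frac{\mu\log N}{h^2}\to0.\tag{C.1}$$

**A path of unit vectors.** Let $\vartheta_j=(2j-1)\pi/(2K)$. The interpolation formula of Riesz (1914) states that every trigonometric polynomial $P$ of degree at most $K$ satisfies
$$\frac{P'(0)}K=\sum_{j=1}^{2K}\omega_jP(\vartheta_j),\qquad \omega_j=\frac{(-1)^{j+1}}{4K^2\sin^2(\vartheta_j/2)}.$$
Taking $P=\sin K\vartheta$ gives $\sum_j|\omega_j|=1$. Taking $P=\sin^k\vartheta$ gives $\sum_j\omega_j\sin^k\vartheta_j=\mathbb 1\{k=1\}/K$ for $0\le k\le K$. By symmetry, $\sum_j|\omega_j|\sin\vartheta_j=0$.

For $|t|\le1/2$, define
$$\Lambda=\mu\operatorname{diag}(\sin\vartheta_1,\dots,\sin\vartheta_{2K}),\qquad v_t=\Big(\sqrt{|\omega_j|+t\omega_j}\Big)_{j\le2K}.$$
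Then $\|v_t\|=1$, and the derivative in $t$ satisfies $\|\dot v_t\|^2\le1/2$. Moreover,
$$v_t'\Lambda v_t=\frac{t\mu}K,\qquad v_t'\Lambda^k\dot v_t=0\quad\text{for }k\in\{0,2,3,\dots,K\}.\tag{C.2}$$

**Cell variables.** Let $q$ be the polynomial of degree at most $r$ such that
$$\int_{1/2}^{3/2}q(a)P(a)\,da=P(0)\quad\text{for all polynomials }P\text{ of degree at most }r.\tag{C.3}$$
It exists because $P\mapsto P(0)$ is a linear functional on a finite-dimensional inner product space. Put $\eta=1/(2\max_{[1/2,3/2]}|q|)$.

Divide $[0,1]^d$ into $J$ cubic cells of side $h$. Independently for each cell $\ell$, draw $(a_\ell,\sigma_\ell,z_\ell)$ from the density
$$1+\eta\,q(a)\,\sigma\sin(v_t'z)\tag{C.4}$$
relative to $\mathrm{Unif}[\frac12,\frac32]\otimes\mathrm{Unif}\{\pm1\}\otimes\mathcal N(0,I_{2K})$. The marginal laws of $(a_\ell,\sigma_\ell)$ and of $z_\ell$ are those of the reference measure. Put $b_\ell=1+\sigma_\ell/2$.

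**Characteristics and sampling.** The *core* of a cell is its middle half in the first coordinate. On cell $\ell$, let $(\zeta,D)$ have the following joint density.

| | $D=1$ | $D=0$ |
|---|---|---|
| core | $a_\ell/2$ | $b_\ell/2$ |
| rest of the cell | $1-a_\ell/2$ | $1-b_\ell/2$ |

This defines $p\in[1/2,3/2]$ and $\varphi\in[1/4,3/4]$. Every cell has probability exactly $1/J$. Since $p$ is symmetric about the center of each cell, $\int x\,p(x)\,dx=\mathbf 1/2$.

**Graphon.** Fix a smooth nonzero function $\chi_0$ with values in $[0,1]$ and support in $(1/4,3/4)^d$. Write $\bar x$ for the average of the coordinates of $x$. For $x$ in the cell $\ell$ with lower corner $x_\ell$, put
$$\chi(x)=\bar x\,\chi_0\big((x-x_\ell)/h\big),\qquad \Psi(x)=\chi(x)z_\ell.$$
Both functions are smooth and vanish outside the cores. With $\Phi$ the standard normal distribution function, define
$$f(x,y)=\frac{x'y}{2d}+\frac12\Phi\big(\Psi(x)'\Lambda\Psi(y)\big).$$
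Let $\Pi_t$ be the law of the resulting design $(p,f,\varphi)$.

### C.2 Three lemmas

**Lemma C.1 (Regularity).** *For large $N$, $\Pi_t(\mathcal F_d)\ge1-N^{-\gamma-1}$.*

**Proof.** We have $\mathbb Ee^{\|z_\ell\|^2/4}=2^K$, and $J$ is polynomial in $N$. Hence $\max_\ell\|z_\ell\|^2\le C\log N$ with the stated probability. On this event, the first and second derivatives of $f-x'y/(2d)$ are $O(\mu\log N/h^2)=o(1)$. This gives smoothness.

For informativeness, let $e=(x-x')/\|x-x'\|$, and choose $y,y'$ in the cube with $y-y'=e$. Then, uniformly in $x\ne x'$,
$$\frac{2\delta(x,x')}{\|x-x'\|}\ge\int(f_y-f_{y'})\frac{f_x-f_{x'}}{\|x-x'\|}\,p=\int\Big(\frac{e'u}{2d}\Big)^2p(u)\,du+o(1)\ge\frac1{96d^2}+o(1).$$
The last step uses $p\ge1/2$ and $\int(e'u)^2du\ge1/12$. So $\delta(x,x')\ge\|x-x'\|/(200d^2)$ for large $N$. $\blacksquare$

**Lemma C.2 (Indistinguishability).** *Draw from $\Pi_t$ either one design for each network, with $\bar N=N$, or one common design, with $\bar N=NM$. For large $N$, the joint laws of all characteristics, sampling indicators and observed links at $t=1/2$ and $t=-1/2$ are within total variation distance $2/N$.*

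**Proof.** Index all $NM$ individuals together, and regard cells of different designs as different cells. For each observed pair $\{i,j\}$, let
$$T_{ij}=\Psi(\zeta_i)'\Lambda\Psi(\zeta_j)+g_{ij},$$
where the $g_{ij}$ are independent standard normals. The link $A_{ij}$ can be generated by tossing a fair coin to choose between $\mathbb 1\{T_{ij}>0\}$ and an independent Bernoulli$(\zeta_i'\zeta_j/d)$ draw. It therefore suffices to compare the laws of $(\mathcal D,T)$, where $\mathcal D=\{(\zeta_i,D_i)\}_i$.

*Step 1: Conditioning on $\mathcal D$.* Given the cell variables, the likelihood of $\mathcal D$ is a product over cells of
$$L_\ell=(a_\ell/2)^{n_1}(1-a_\ell/2)^{n_2}(b_\ell/2)^{n_3}(1-b_\ell/2)^{n_4}.$$
The exponents count the cell's individuals in the four categories of the table. In particular, $n_1$ counts the sampled individuals in the core. The law of $(a_\ell,\sigma_\ell)$ does not depend on $t$, so neither does the law of $\mathcal D$.

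Let $\mathbb E_*$ denote expectation under the reference measure in (C.4). Given $\mathcal D$, the $z_\ell$ are independent, with densities $1+\eta_\ell\sin(v_t'z)$ relative to the standard normal law, where
$$\eta_\ell=\frac{\eta\,\mathbb E_*[q(a_\ell)\sigma_\ell L_\ell]}{\mathbb E_*[L_\ell]}\in\Big[-\frac12,\frac12\Big].$$
The numbers $\eta_\ell$ do not depend on $t$.

The probability that some cell holds more than $r$ individuals is at most $NM(\bar N/J)^r\le1/N$. From now on, fix a value of $\mathcal D$ for which no cell does. If $n_1\ge1$, then $L_\ell$ is a polynomial in $a_\ell$ of degree at most $r$ that vanishes at zero. By (C.3),
$$\eta_\ell=0\quad\text{whenever the core of }\ell\text{ contains a sampled individual.}\tag{C.5}$$

*Step 2: The score.* Let $\mathbb E_t$ be the conditional expectation given $\mathcal D$. Let $F$ be a smooth, compactly supported function of $T$ with $|F|\le1$. With sums running over occupied cells,
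$$\frac{d}{dt}\mathbb E_tF=\sum_\ell\mathbb E_t[s_\ell\,F\,\dot v_t'z_\ell],\qquad s_\ell=\frac{\eta_\ell\cos(v_t'z_\ell)}{1+\eta_\ell\sin(v_t'z_\ell)}\in[-1,1].$$
Let $\partial_{ij}=\partial/\partial T_{ij}$ for observed pairs, and $\partial_{ij}=0$ otherwise. Define a matrix $\mathsf L$ of commuting differential operators by
$$\mathsf L_{\ell\ell'}=\sum_{i\in\ell}\sum_{j\in\ell'}\chi(\zeta_i)\chi(\zeta_j)\,\partial_{ij}.$$
By the chain rule, the derivative of any smooth $H(T)$ with respect to $z_\ell$ in direction $u$, holding $g$ fixed, is
$$\sum_{\ell'}(\mathsf L_{\ell\ell'}H)\,(\Lambda u)'z_{\ell'}.\tag{C.6}$$

*Step 3: Integration by parts in the traits.* Define
$$\mathcal I_k=\sum_{\ell,\ell'}\mathbb E_t\Big[s_\ell\,\big((\mathsf L^k)_{\ell\ell'}F\big)\,(\Lambda^k\dot v_t)'z_{\ell'}\Big],$$
so that $\mathcal I_0=\frac d{dt}\mathbb E_tF$. We claim that $\mathcal I_k=\mathcal I_{k+1}$ for $0\le k<K$.

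In each term, apply Gaussian integration by parts in $z_{\ell'}$ along $u=\Lambda^k\dot v_t$. The derivative could fall on three factors: $s_\ell$, the tilt $1+\eta_{\ell'}\sin(v_t'z_{\ell'})$, and $(\mathsf L^k)_{\ell\ell'}F$. The first two never contribute.

- If $k\ne1$, then $u\perp v_t$ by (C.2), so both are constant along $u$.
- If $k=1$, the term vanishes identically unless $\eta_\ell\ne0$ and $\mathsf L_{\ell\ell'}\ne0$. By (C.5), the core of $\ell$ then has no sampled individual. Since $\mathsf L_{\ell\ell'}\ne0$, some observed pair joins the two cores, so the core of $\ell'$ has one. Hence $\ell'\ne\ell$ and $\eta_{\ell'}=0$, and neither factor depends on $z_{\ell'}$.

Applying (C.6) to the third factor and summing over $\ell'$ proves the claim.

*Step 4: Integration by parts in the link shocks.* Condition also on $z$, and put $y_\ell=(\Lambda^K\dot v_t)'z_\ell$. The operator $s'\mathsf L^Ky$ equals $P(\partial)$ for a homogeneous polynomial $P$ of degree $K$.

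For every multi-index $\nu$, we have $\mathbb E_g[\partial^\nu F]=\mathbb E_g[F\,\mathrm{He}_\nu(g)]$, where $\mathrm{He}_\nu$ is the Hermite polynomial with leading term $g^\nu$. Replacing each monomial of $P(g)$ by its Hermite polynomial gives the orthogonal projection of $P(g)$ onto the span of the Hermite polynomials of total degree $K$. Therefore
$$|\mathbb E_g[P(\partial)F]|\le(\mathbb E_gP(g)^2)^{1/2}.$$

Let $\mathsf G$ be the symmetric matrix with entries $g_{ij}$ on observed pairs and zeros elsewhere. Let $R_{i\ell}=\chi(\zeta_i)\mathbb 1\{i\in\ell\}$. Then $P(g)=s'(R'\mathsf GR)^Ky$ and $\|R\|^2\le r$, so
$$|P(g)|\le\|s\|\,\|y\|\,r^K\|\mathsf G\|^K.$$

The matrix $\mathsf G$ has $M$ diagonal blocks of size $N$. The norm of a block is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere with at most $9^N$ points. Each such form is centered normal with variance at most $2$. Hence $\mathbb Ee^{\|\mathsf G\|^2/32}\le\sqrt2M9^N$. It follows that $\|\mathsf G\|^2/32$ is stochastically dominated by $\log(\sqrt2M9^N)$ plus a standard exponential variable. For large $N$,
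$$(\mathbb E\|\mathsf G\|^{2K})^{1/K}\le32\{\log(\sqrt2M9^N)+K\}\le100N.$$

Finally, $\|s\|^2\le NM$. Each tilt is at most $3/2$ and $\|\dot v_t\|^2\le1/2$, so $\mathbb E_t\|y\|^2\le NM\mu^{2K}$. By (C.1),
$$\Big|\frac d{dt}\mathbb E_tF\Big|=|\mathcal I_K|\le NM\,(10r\sqrt N\mu)^K\le NM\,3^{-K}\le\frac1N.$$
Integrate over $t\in[-1/2,1/2]$, take the supremum over $F$, and add the probability excluded in Step 1. $\blacksquare$

The expected degree of an individual at $x$ is governed by
$$\int f(x,y)p(y)\,dy=\frac14+\frac{\bar x}4+\psi(x),\qquad \psi(x)=\frac12\int\Big\{\Phi\big(\Psi(x)'\Lambda\Psi(y)\big)-\frac12\Big\}p(y)\,dy.\tag{C.7}$$

**Lemma C.3 (Separation).** *There is a constant $c_3>0$ such that, for every fixed bounded function $u$,*
$$\mathbb E_{\Pi_t}\Big|\int u\psi p-c_3\Big(\int u\chi\Big)\Big(\int\chi\Big)\frac{t\mu}K\Big|=o(\mu/K).$$
*Moreover, $\mathbb E_{\Pi_t}\int\psi^2p=O(\mu^2K^2)$.*

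**Proof.** By (C.3), (C.4) and the Gaussian identity $\mathbb E_*[z\sin(v_t'z)]=e^{-1/2}v_t$,
$$\mathbb E_{\Pi_t}\Big[\frac{a_\ell+b_\ell}2z_\ell\Big]=\theta v_t,\qquad\theta=\frac\eta{4\sqrt e}.$$
The vector $m_u=\int u\Psi p=\sum_\ell\frac12(a_\ell+b_\ell)z_\ell\int_\ell u\chi$ is a sum of $J$ independent terms. It has mean $\theta v_t\int u\chi$ and total variance $O(K/J)$. By (C.2),
$$\mathbb E_{\Pi_t}\Big|m_u'\Lambda m_1-\theta^2\Big(\int u\chi\Big)\Big(\int\chi\Big)\frac{t\mu}K\Big|=O\big(\mu\sqrt{K/J}\big).$$

Next, $\mathbb E(\Psi(x)'\Lambda\Psi(y))^2\le C\mu^2K^2$ for all $x,y$, which gives the second claim. Since $|\Phi(a)-\frac12-\Phi'(0)a|\le a^2$, it also shows that $\int u\psi p$ differs from $\frac12\Phi'(0)m_u'\Lambda m_1$ by $O(\mu^2K^2)$ in $L^1$. Both errors are $o(\mu/K)$. Take $c_3=\Phi'(0)\theta^2/2$. $\blacksquare$

### C.3 Proofs of the main statements

**Proof of Theorem 4.** Let $Q_\pm$ be $\Pi_{\pm1/2}$ conditioned on $\mathcal F_d$. By Lemma C.1, this conditioning changes each data law by at most $1/N$ in total variation. By Lemma C.2, the two data laws are within $4/N$. As $h\to0$, Riemann sums give
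$$\int\chi\to\frac12\int\chi_0>0,\qquad \int\Big(\bar x-\frac12\Big)\chi\to\frac1{12d}\int\chi_0>0.\tag{C.8}$$

(i) By (C.7), the mean density under a given design is $3/8+\int\psi p$. Apply Lemma C.3 with $u=1$. In $L^1(Q_\pm)$, this density equals
$$\tfrac38\pm\varrho+o(\varrho),\qquad \varrho:=c_3\Big(\int\chi\Big)^2\frac\mu{2K}\asymp B(\bar N).\tag{C.9}$$
Taking expectations with $\bar N=N$ proves (i).

(ii) We compute under $\Pi_t$, since conditioning on $\mathcal F_d$ changes bounded moments by only $O(1/N)$. After averaging over the design, $\zeta_i$ is uniform. So $Y_i$ has mean $1/2$ and variance $\varsigma=1/(12d)$.

Given the design and $\zeta_i$, degree centrality has variance at most $1/N$, and its mean is $1-1/N$ times (C.7). Put $C_t=\mathbb E_{\Pi_t}\int(\bar x-\frac12)\psi p$. Then
$$\beta=\frac{\varsigma/4+C_t}{\varsigma/16+C_t/2+O(\mu^2K^2)}+O(1/N)=4-\frac{16C_t}{\varsigma}+O(\mu^2K^2+1/N).$$
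Lemma C.3 and (C.8) give $C_{1/2}-C_{-1/2}\asymp\mu/K$. For $d\ge3$ and $\epsilon<1/4$, the remainder is $o(\mu/K)$. The outcomes are functions of $\zeta$, so they do not affect the total variation bound.

(iii) Take $\bar N=NM$, and regard $Q_\pm$ as priors on the common design. By the total variation bound, for at least one sign the estimator is at distance at least $\varrho$ from $3/8\pm\varrho$ with probability at least $1/2-2/N$. By (C.9), its error is then at least $\varrho/2$ with prior-averaged probability $1/2-o(1)$ or more. Some design in $\mathcal F_d$ makes this probability at least $1/3$. $\blacksquare$

**Proof of Corollary 5.** For the upper bounds, average an estimator from Proposition 2 over the networks. The $\rho(A_m)$ are i.i.d. in $[0,1]$, so their average has expected error at most $M^{-1/2}$.

The terms involving $N$ in the lower bounds follow from Theorem 4(i) by the two-point argument, taking $\epsilon<1/10$ when $d\ge5$. For the term $M^{-1/2}$, take $p=1$, $\varphi=1/2$ and the two graphons $x'y/(2d)$ and $1/2+x'y/(2d)$. Both designs lie in $\mathcal F_d$ by the calculation in Lemma C.1. Give the second design probability $\frac12\pm\frac1{10\sqrt M}$. The two values of $\rho(Q)$ differ by $1/(10\sqrt M)$, while Pinsker's inequality bounds the total variation distance by $1/2$.

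When $\gamma<\max\{1,4/d\}$, the upper bounds and Markov's inequality give the required intervals. Conversely, an interval with uniform 95% coverage contains both $\rho(Q_+)$ and $\rho(Q_-)$ with probability at least $0.9-4/N$ under $Q_+$. Its length is then at least $cB(N)$. If $\gamma>\max\{1,4/d\}$ and $\epsilon$ is small enough, $\sqrt M\,B(N)\to\infty$. $\blacksquare$
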